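# The deterministic oracle complexity of weakly convex programs with low-dimensional kinks: Applications to bilinear matrix inequalities

Claude

*Autonomous unpublished manuscript*

We present a bundle method for weakly convex functions which are bounded below and admit, at each point of the initial level set, a quadratic upper bound up to a kink in an unknown subspace. The subspace may vary from point to point. An index $\kappa$ measures its dimension together with the curvature. The method needs a weak convexity modulus, one value and one subgradient per step, and exact solutions of convex tangent programs. It finds an $\epsilon$-critical point in $O(\kappa\epsilon^{-2})$ steps, whatever the number of variables, and no deterministic method improves this order. For the maximum eigenvalue of a bilinear operator with compact initial level set, one eigenvector per step gives convergence of the iterates. Convergence is linear if the limit is a local minimum with quadratic growth, without strict complementarity or nondegeneracy. The rate depends on the eigenvalue multiplicity and the conditioning at the limit, but not otherwise on the size of the program.

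Keywords: Bilinear matrix inequality (BMI); Eigenvalue optimization; Weak convexity; Bundle method; Oracle complexity.

## 1 Introduction

We study the eigenvalue programs associated with a bilinear operator

$$\mathcal B(x)=A_0+\sum_{i=1}^nA_ix_i+\sum_{i<j}B_{ij}x_ix_j,\qquad A_i,B_{ij}\in\mathbb S^m. \tag{1}$$

These are the unconstrained program

$$\text{minimize } f(x)=\lambda_1(\mathcal B(x)),\quad x\in\mathbb R^n, \tag{2}$$

and the BMI program

$$\text{minimize } c^\top x\quad\text{subject to }\lambda_1(\mathcal B(x))\le0. \tag{3}$$

In feedback design, Lyapunov variables make $n$ very large. Thevenet, Noll and Apkarian [21] address this with a tangent program built from the $r$ leading eigenvectors, which they reduce to $r(r+1)/2$ variables. The number $r$ has to cover the whole leading cluster of eigenvalues. They cap it at 25, and report that their method stalls when the cluster gets too large.

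This raises the question of what a cap costs. We take the cap to be one. A *call* at $x$ then returns $f(x)$ and a single subgradient $\mathcal B'(x)^\star(vv^\top)$, where $v$ is a unit leading eigenvector. Can a method which sees nothing else attain the rates of smooth optimization, at a cost governed by $r$ rather than by $n$?

Convergence with few eigenvectors is classical for affine operators [13], but the known rates leave this question open.

- Subgradient methods for weakly convex functions use $O(\epsilon^{-4})$ calls [5]; see [14] for lower bounds.
- Cutting plane methods pay for the dimension of the space [6] or, in the convex case, for the dimension approximately spanned by all observed subgradients [11].
- The linear rate of the spectral bundle method in [8] needs convexity, strict complementarity, and enough eigenvectors to cover the multiplicity. The superlinear rate of the $\mathcal{VU}$-algorithm [16] counts serious steps only.
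- Zhang and Sra [23] obtain linear rates for convex functions with finitely many smooth pieces and quadratic growth, and the order $\epsilon^{-2}$ in the weakly convex case. Lin and Zhang [15] accelerate the convex rates. But $\lambda_1$ is not piecewise smooth in this sense at a double eigenvalue.
- Davis and Jiang [7] do cover curved kinks. Their randomized method uses $O(\log^3(1/\epsilon))$ calls near a minimum with quadratic growth and an active manifold. They leave open whether a Łojasiewicz inequality alone permits linear convergence.

We answer the question for weakly convex functions of bounded *index* $\kappa$ (Definition 2.1). For (2), the index is $r(r+1)/2$ plus a curvature term. Suppose $f$ is $\rho$-weakly convex, has index at most $\kappa$ on its initial level set, and $D=f(x_0)-\inf f<\infty$. Our method is given $\rho$ but not $\kappa$. It reaches an $\epsilon$-critical point after

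$$O(\kappa\rho D/\epsilon^2)$$

calls, plus a logarithmic term (Theorem 3.5). This order is optimal among deterministic methods, already for finite maxima of smooth functions (Theorem 5.1). Under a Łojasiewicz inequality with exponent $1/2$ on the level set, the same method converges linearly (Theorem 3.6).

For (2) with a compact level set, the iterates converge to a single critical point. Convergence is linear under quadratic growth, and also for almost every linear perturbation of the objective (Theorem 3.7). On the other hand, a deterministic method with any fixed cap needs of the order of $r^2$ calls in the worst case (Theorem 5.2).

As in [21], our guarantees concern critical points and not global minima. We count calls, and assume that eigenvectors and tangent programs are computed exactly.

Section 2 introduces the index. Section 3 presents and analyses the method, and Section 4 applies it to (3). Section 5 gives the lower bounds.

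### Notation

Vectors carry the euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. $P_V$ is the orthogonal projector onto $V$, and $\partial f$ is the Clarke subdifferential. We write $s^-=\max\{-s,0\}$ and $\log_+s=\max\{\log s,0\}$. A function $f:\mathbb R^n\to\mathbb R$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. The letter $C$ denotes absolute constants.

## 2 Eigenvalue programs as programs of small index

### 2.1 The index

Fix $\rho>0$ and $L>0$.

**Definition 2.1** The function $f$ has *index at most $\kappa$ at $y$ on the scale $\tau>0$* if there are a subspace $V$ and numbers $\beta,\delta\ge0$ such that

$$f(y+d)\le f(y)+\delta+L\|P_Vd\|+\tfrac\beta2\|d\|^2\quad\text{for all }d\in\mathbb R^n, \tag{4}$$

and

$$\dim V+\beta/\rho+\delta/\tau+2\le\kappa .$$

When no scale is mentioned, we require $\delta=0$.

The property persists on larger scales. The data $V,\beta,\delta$ may depend on $y$ in any way. For (2), the right subspace is the one used in [21, Section 3.3] to eliminate variables. Part (i) below is a primal form of Oustry's estimate for the $\epsilon$-subdifferential [19].

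**PROPOSITION 2.2** *Let $f=\lambda_1\circ\mathcal B$, and let $\rho>0$ satisfy $\|\sum_{i<j}B_{ij}d_id_j\|\le\frac\rho2\|d\|^2$ for all $d$. Then $f$ is $\rho$-weakly convex. Suppose $L_y:=\max_{\|d\|=1}\|\mathcal B'(y)d\|\le L$. Then the index of $f$ at $y$ is at most*

*(i) $\frac{r(r+1)}2+3+\frac{2L_y^2}{\rho\Delta}$, for every $r$ with $\Delta:=\lambda_1(\mathcal B(y))-\lambda_{r+1}(\mathcal B(y))>0$, where $\Delta=\infty$ if $r=m$;*

*(ii) $n+3$;*

*(iii) $\kappa=6+128L^2/\epsilon^2$ on the scale $\epsilon^2/(64\rho\kappa)$, for every $\epsilon>0$.*

*Proof* The functions $v^\top\mathcal B(x)v+\frac\rho2\|x\|^2$, $\|v\|=1$, are convex, and so is their maximum. Moreover,

$$f(y+d)\le\lambda_1\big(\mathcal B(y)+\mathcal B'(y)d\big)+\tfrac\rho2\|d\|^2\le f(y)+L\|d\|+\tfrac\rho2\|d\|^2 .$$

This gives (ii) with $V=\mathbb R^n$. For (iii), take $V=\{0\}$ and $\delta=\epsilon^2/(128\rho)$, and use $L\|d\|\le\delta+L^2\|d\|^2/(4\delta)$.

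For (i), let the columns of $U$ be $r$ orthonormal leading eigenvectors of $\mathcal B(y)$. Put

$$V=\{\mathcal B'(y)^\star(UYU^\top):Y\in\mathbb S^r\},\qquad E=\mathcal B'(y)(d-P_Vd),$$

so that $U^\top EU=0$. For a unit vector $v$, let $v_1=UU^\top v$ and $s=\|v-v_1\|$. Then

$$v^\top\mathcal B(y)v\le f(y)-\Delta s^2,\qquad v^\top Ev=(v-v_1)^\top E(v+v_1)\le2s\|E\|.$$

Maximizing over $s$ gives $\lambda_1(\mathcal B(y)+E)\le f(y)+\|E\|^2/\Delta$. If $r=m$, this holds because $E=0$. Adding $\mathcal B'(y)P_Vd$ raises $\lambda_1$ by at most $L\|P_Vd\|$. Hence (4) holds with $\delta=0$ and $\beta=\rho+2L_y^2/\Delta$. □

### 2.2 Examples

A maximum of $k$ functions with $\rho$-Lipschitz gradients has index at most $k+3$ wherever these gradients have norm at most $L$. Here $V$ is their span.

In the output feedback stabilization program of [21], the variable is $(\alpha,K,P)$ and the bilinear term is

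$$(B_2KC_2)^\top P+PB_2KC_2-2\alpha P .$$

With Frobenius norms on $K$ and $P$, one may take $\rho=2(1+\|B_2\|^2\|C_2\|^2)^{1/2}$. The modulus is therefore available from the plant data.

## 3 Unconstrained programs

### 3.1 The tangent program

Let $f$ be $\rho$-weakly convex and bounded below. Put $\Omega=\{f\le f(x_0)\}$ and $D=f(x_0)-\inf f$. For $z\in\mathbb R^n$ define

$$F_z(x)=f(x)+\rho\|x-z\|^2,\qquad\hat z=\operatorname{argmin}F_z,\qquad e(z)=F_z(\hat z).$$

Since $F_z$ is $\rho$-strongly convex, $\hat z$ depends continuously on $z$, and

$$2\rho(z-\hat z)\in\partial f(\hat z),\qquad f(z)-e(z)\ge\tfrac\rho2\|z-\hat z\|^2. \tag{5}$$

If $z\in\Omega$, then $\hat z\in\Omega$. As in [5], we call $z$ *$\epsilon$-critical* if $2\rho\|z-\hat z\|\le\epsilon$.

Following the convexification idea of [12], write $F_z=\varphi+q_z$ with

$$\varphi(x)=f(x)+\tfrac\rho2\|x\|^2,\qquad q_z(x)=\rho\|x-z\|^2-\tfrac\rho2\|x\|^2 .$$

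A call at $x_i$ returns $g_i\in\partial f(x_i)$ and yields the *cut*

$$\ell_i(x)=\varphi(x_i)+h_i^\top(x-x_i)\le\varphi(x),\qquad h_i=g_i+\rho x_i.$$

Put $a_i=(h_i,-1)\in\mathbb R^{n+1}$ and $\Pi=\operatorname{diag}(I_n,0)$. Given a nonempty finite bundle of cuts, a point $z$ and a scale $\tau>0$, the tangent program is

$$\begin{aligned}&\text{minimize}&&\mathcal J=t+q_z(x)+\tfrac\rho2\operatorname{Tr}(\Pi\Sigma)-\tfrac\tau2\big(n+\log(\rho^n\tau^{-n-2}\det\Sigma)\big)\\&\text{subject to}&&\ell_i(x)+\|\Sigma^{1/2}a_i\|\le t\ \text{ for all }i,\qquad\Sigma\in\mathbb S^{n+1},\ \Sigma\succ0.\end{aligned}\tag{T}$$

The constraints say that the ellipsoid $\{(x,t)+\Sigma^{1/2}u:\|u\|\le1\}$ lies above all cuts.

Maximizing the volume of such an ellipsoid is the idea of Tarasov, Khachiyan and Erlikh [20]. The trace term limits the ellipsoid in directions where no kink has been met, and this removes the dependence on $n$. A similar objective occurs in confidence-weighted learning [4].

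In the variables $(x,t,X)$, $X=\Sigma^{1/2}$, program (T) is convex and strictly feasible. Up to a constant, its objective is at least

$$(\ell_i+q_z)(x)+\|Xa_i\|+\tfrac\rho2\|X\Pi\|_F^2-\tau\log\det X .$$

As $a_i$ and the range of $\Pi$ span $\mathbb R^{n+1}$, its feasible level sets are compact. Let $(\bar x,\bar t,\bar\Sigma)$ be a solution, with value $\mathcal J^*$, and put $w_i=\|\bar\Sigma^{1/2}a_i\|$. There are multipliers $\alpha_i\ge0$, vanishing on inactive cuts, such that

$$\sum\alpha_i=1,\qquad\sum\alpha_ih_i+\nabla q_z(\bar x)=0,\qquad\tau\bar\Sigma^{-1}=\rho\Pi+\sum\frac{\alpha_i}{w_i}a_ia_i^\top. \tag{6}$$

Define the *weights* $\mu_i=\alpha_iw_i/\tau$, their sum $\nu$, and the unit vectors $u_i=\bar\Sigma^{1/2}a_i/w_i$. The last equation in (6) becomes

$$M+Q=I,\qquad M=\sum\mu_iu_iu_i^\top,\qquad Q=\tfrac\rho\tau\bar\Sigma^{1/2}\Pi\bar\Sigma^{1/2}. \tag{7}$$

Since $Q$ is singular, $\nu=\operatorname{Tr}M\ge1$. By (6), $\bar x$ minimizes $\sum\alpha_i\ell_i+q_z$, so

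$$b:=\min\Big(\sum\alpha_i\ell_i+q_z\Big)=\bar t+q_z(\bar x)-\tau\nu. \tag{8}$$

In particular,

$$\varphi(\bar x)\le\bar t\quad\Longrightarrow\quad b\le e(z)\le F_z(\bar x)\le b+\tau\nu. \tag{9}$$

Every triple $(x,t,\Sigma)$ with $\Sigma\succ0$ can be written as

$$(x,t)=(\bar x,\bar t)+\bar\Sigma^{1/2}d,\qquad\Sigma=\bar\Sigma^{1/2}S^2\bar\Sigma^{1/2},\qquad S\succ0. \tag{10}$$

Program (T) is also convex in $(d,S)$. Put

$$s_i=1-u_i^\top d-\|Su_i\|,\qquad\eta=\|S-I\|_F.$$

When $\mu_i>0$, the $i$th constraint reads $s_i\ge0$. Note also that $\tau d^\top Qd=\rho\|x-\bar x\|^2$.

**LEMMA 3.1** *For every triple (10), feasible or not, and every $0<\omega\le1$,*

$$t+q_z(x)+\tfrac\rho2\operatorname{Tr}(\Pi\Sigma)\ge b+\tau\Big(\sum\mu_is_i+\tfrac12d^\top Qd+\omega\operatorname{Tr}S-\tfrac{\omega^2}2\operatorname{Tr}Q\Big). \tag{11}$$

*Moreover,*

$$\frac{\mathcal J-\mathcal J^*}\tau\ge\sum\mu_is_i+\tfrac12d^\top Qd+\frac{\eta^2}{2(1+\eta)}. \tag{12}$$

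*If $\eta\ge1/4$ or $\|d\|\ge3/4$, then*

$$\frac{\mathcal J-\mathcal J^*}\tau\ge\frac1{40}-2\sum\mu_is_i^-. \tag{13}$$

*Proof* 1) For active cuts, $t=\ell_i(x)+w_i(s_i+\|Su_i\|)$. Averaging with the $\alpha_i$ shows that the left side of (11) equals

$$b+\tau\Big(\sum\mu_i(s_i+\|Su_i\|)+\tfrac12d^\top Qd+\tfrac12\operatorname{Tr}(QS^2)\Big).$$

Now $\sum\mu_i\|Su_i\|\ge\operatorname{Tr}(MS)\ge\omega\operatorname{Tr}(MS)$ and $\operatorname{Tr}(Q(S-\omega I)^2)\ge0$. With (7), this gives (11).

2) For $\omega=1$, (11) is an equality at $(d,S)=(0,I)$. Therefore

$$(\mathcal J-\mathcal J^*)/\tau\ge\sum\mu_is_i+\tfrac12d^\top Qd+\operatorname{Tr}(S-I)-\log\det S.$$

Applying $s-\log(1+s)\ge s^2/(2+2|s|)$ to the eigenvalues of $S-I$ gives (12).

3) If $\eta\ge1/4$, the last term of (12) is at least $1/40$, and (13) follows. Suppose $\eta<1/4$ and $\|d\|\ge3/4$. Let $d_0=d/\|d\|$ and $\zeta=d_0^\top Md_0\in[0,1]$. Since $|u_i^\top d_0|\le1$,

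$$\sum\mu_i|s_i|\ge-\sum\mu_is_iu_i^\top d_0=\zeta\|d\|+\sum\mu_i(u_i^\top d_0)(\|Su_i\|-1)\ge\zeta\|d\|-\eta .$$

The last step uses the Cauchy–Schwarz inequality and

$$\sum\mu_i(\|Su_i\|-1)^2\le\operatorname{Tr}(M(S-I)^2)\le\eta^2.$$

As $d^\top Qd=(1-\zeta)\|d\|^2$, we obtain

$$\sum\mu_i|s_i|+\tfrac12d^\top Qd\ge\tfrac34\zeta+\tfrac9{32}(1-\zeta)-\tfrac14\ge\tfrac1{32}.$$

Substituting $s_i=|s_i|-2s_i^-$ in (12) proves (13). □

We measure progress by the potential

$$\Phi=\frac{\mathcal J^*-e(z)}\tau .$$

The next lemma is the only place where (4) is used.

**LEMMA 3.2** *Suppose $f$ has index at most $\kappa$ at $\hat z$ on the scale $\tau$. Then*

*1) $\Phi\le2\kappa+\kappa\log_+(L/\sqrt{\rho\tau})$.*

*2) If $\varphi(\bar x)\le\bar t$, then $\nu\le2\kappa$.*

*Proof* Write $y=\hat z$ and $k=\dim V$. By (4),

$$\varphi(y+d)\le\varphi(y)+\rho y^\top d+\delta+L\|P_Vd\|+\tfrac{\beta+\rho}2\|d\|^2. \tag{14}$$

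1) Put

$$\sigma=\sqrt{\tau/\rho},\qquad\zeta=\min\{1,\sqrt{\rho\tau}/L\},\qquad T=\delta+2\tau+\tfrac{\beta+\rho}2\sigma^2.$$

Consider the ellipsoid formed by the points

$$\big(y+d,\ \varphi(y)+\rho y^\top d+T+\tau s\big),\qquad d=\sigma(P_{V^\perp}+\zeta P_V)u,\quad\|u\|^2+s^2\le1 .$$

Since $L\sigma\zeta\le\tau$, (14) shows that it lies in the epigraph of $\varphi$, so it is feasible for (T). Its matrix satisfies $\operatorname{Tr}(\Pi\Sigma)\le n\sigma^2$ and $\det\Sigma=\sigma^{2n}\tau^2\zeta^{2k}$. Hence

$$\mathcal J^*\le e(z)+T+\tau k\log(1/\zeta),$$

and $T\le2\kappa\tau$.

2) Let $\eta_i=\varphi(y)-\ell_i(y)$ and $r_i=P_{V^\perp}(h_i-\rho y)$. Inserting $d=r_i/(\beta+\rho)$ in (14) and using $\ell_i\le\varphi$ gives

$$\|r_i\|^2\le2(\beta+\rho)(\eta_i+\delta).$$

By (8) and (9), $\sum\alpha_i\eta_i\le e(z)-b\le\tau\nu$.

Let $W$ be the span of $V\times\{0\}$ and $(\rho y,-1)$. Then $\dim W=k+1$ and $a_i-(r_i,0)\in W$. Let $R$ be the orthogonal projector onto $(\bar\Sigma^{1/2}W)^\perp$. Since $Q\preceq I$, we have $\|\bar\Sigma^{1/2}\Pi\|\le\sigma$, and so

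$$\|Ru_i\|^2\le\|Ru_i\|\le\sigma\|r_i\|/w_i.$$

Using $M\preceq I$, we conclude that

$$\begin{aligned}\nu&=\operatorname{Tr}((I-R)M)+\sum\mu_i\|Ru_i\|^2\le k+1+\frac1{\sqrt{\rho\tau}}\sum\alpha_i\|r_i\|\\&\le k+1+\sqrt{2(1+\beta/\rho)(\nu+\delta/\tau)}\le k+2+\frac\beta\rho+\frac{\nu+\delta/\tau}2 .\end{aligned}$$

Thus $\nu\le2\kappa$. □

### 3.2 The algorithm and its complexity

The deletion rule in step 2 is modelled on that of Vaidya [22].

> **Ellipsoidal bundle method**
>
> 1. Make a call at $x_0$, and stop if $g_0=0$. Start the bundle with this cut. Put $z=x_0$ and $\tau=\tau_0:=\|g_0\|^2/(2\rho)$.
> 2. Solve (T). If some cut has weight $\mu_i\le1/100$, delete one such cut and repeat this step.
> 3. Make a call at $\bar x$. If $\varphi(\bar x)>\bar t$, add the new cut (*null step*) and return to step 2.
> 4. If $F_z(\bar x)\le f(z)-\tau\nu$, replace $z$ by $\bar x$ (*serious step*). Otherwise replace $\tau$ by $\tau/2$ (*reduction*). Return to step 2.

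We assume $g_0\ne0$ from now on. *Stage $j$* is the part of the run with $\tau=\tau_j:=2^{-j}\tau_0$, and $D_j$ is the decrease of $f(z)$ during that stage. A serious step satisfies

$$f(z)-f(\bar x)\ge\rho\|\bar x-z\|^2+\tau\nu\ge\tau. \tag{15}$$

At a reduction, (9) gives $f(z)-e(z)\le2\tau\nu$. By (5), each stage therefore ends with the certificate

$$\operatorname{dist}(0,\partial f(\hat z))^2\le4\rho^2\|z-\hat z\|^2\le16\rho\tau\nu,\qquad f(z)-f(\hat z)\le6\tau\nu. \tag{16}$$

Solving each proximal subproblem afresh would cost an extra factor $\log(1/\epsilon)$. The next lemma avoids it by showing that little potential is lost when $z$ or $\tau$ changes.

**LEMMA 3.3** *Initially $\Phi\ge0$. Moreover,*

*1) a null step raises $\Phi$ by at least $1/40$;*

*2) a deletion lowers $\Phi$ by at most $1/100$;*

*3) a serious step lowers $\Phi$ by at most $2(f(z)-f(\bar x))/\tau$;*

*4) a reduction lowers $\Phi$ by at most $\nu+1/2$.*

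*Proof* Initially, $\min(\ell_0+q_{x_0})=f(x_0)-\tau$. Let $\Sigma_1$ be the leading $n\times n$ block of $\bar\Sigma$. Fischer's inequality, applied after the change of variables $(x,t)\mapsto(x,h_0^\top x-t)$, gives $\det\bar\Sigma\le w_0^2\det\Sigma_1$. Use $s-1-\log s\ge0$ for the eigenvalues of $\rho\Sigma_1/\tau$, and then for $w_0/\tau$:

$$\mathcal J^*\ge f(x_0)-\tau+w_0-\tau\log(w_0/\tau)\ge f(x_0)\ge e(x_0).$$

Below, coordinates (10) refer to the solution before the change.

1) The new ellipsoid satisfies the old constraints and does not contain $(\bar x,\bar t)$. Hence $\|S^{-1}d\|>1$, which forces $\eta\ge1/4$ or $\|d\|\ge3/4$. Now apply (13).

2) Let cut $i$ be deleted. Consider triples satisfying the remaining constraints, and the region $\eta\le1/4$, $\|d\|\le3/4$. There $s_i\ge-1$, so (12) gives $\mathcal J\ge\mathcal J^*-\tau/100$. On the boundary of the region, (13) gives

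$$\mathcal J\ge\mathcal J^*+\tau\big(\tfrac1{40}-\tfrac1{50}\big)>\mathcal J^*.$$

By convexity along segments from $(0,I)$, we also have $\mathcal J>\mathcal J^*$ outside the region.

3) For feasible triples, (12) gives $\mathcal J\ge\mathcal J^*+\frac\rho2\|x-\bar x\|^2$. The serious step adds to the objective the function

$$q_{\bar x}(x)-q_z(x)=-\rho\|\bar x-z\|^2-2\rho(x-\bar x)^\top(\bar x-z).$$

So $\mathcal J^*$ falls by at most $3\rho\|\bar x-z\|^2$. By (9),

$$e(\bar x)\le f(\bar x)\le e(z)+\tau\nu-\rho\|\bar x-z\|^2 .$$

Thus $\tau\Phi$ falls by at most $2\rho\|\bar x-z\|^2+\tau\nu$, and (15) gives the claim.

4) Put $\Lambda=\frac12\operatorname{Tr}Q+\frac12\big(n+\log(\rho^n\tau^{-n-2}\det\bar\Sigma)\big)$. By (7) and (8), $(\mathcal J^*-b)/\tau=n+1-\Lambda$. Let $\mathcal J_+$ be the objective on the scale $\tau/2$. For feasible triples, (11) with $\omega=1/\sqrt2$ gives

$$\frac{\mathcal J_+-b}{\tau/2}\ge\sqrt2\operatorname{Tr}S-\log\det S-\frac{n+2}2\log2-\Lambda\ge\frac{\mathcal J^*-b}\tau-\frac{\log2}2,$$

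because $\sqrt2s-\log s\ge1+\frac12\log2$ for $s>0$. The new potential is therefore at least $\Phi-(e(z)-b)/\tau-1/2$. By (9), $e(z)-b\le\tau\nu$. □

**PROPOSITION 3.4** *Suppose $f$ has index at most $\kappa$ on $\Omega$ on the scale $\tau_J$. Then stages $0,\dots,J$ are finite, and the number $N_J$ of calls made in them satisfies*

$$N_J\le160\Big(\kappa(J+1)+\kappa\log_+\frac L{\sqrt{\rho\tau_J}}+\sum_{j=0}^J\frac{D_j}{\tau_j}\Big). \tag{17}$$

*Suppose instead that all stages are finite, and that $f$ has index at most $\kappa$ at all points $\hat z$ from some stage on. Then (17) holds up to an additive constant independent of $J$.*

*Proof* Since $\nu\ge1$, the last cut is never deleted. So there are at most as many deletions as null steps. At any moment up to the end of stage $J$, Lemmas 3.2 and 3.3 bound the number $N'$ of null steps by

$$\Big(\frac1{40}-\frac1{100}\Big)N'\le2\kappa+\kappa\log_+\frac L{\sqrt{\rho\tau_J}}+J\Big(2\kappa+\frac12\Big)+2\sum_{j\le J}\frac{D_j}{\tau_j}.$$

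By (15) there are at most $\sum D_j/\tau_j$ serious steps. Both bounds are finite, as $D_j\le D$. Adding the first call and the $J+1$ reductions, and using $\kappa\ge2$, gives (17).

For the second statement, start the count at a later stage. The potential and the bundle size at that moment contribute a constant. □

We can now state the two complexity bounds.

**THEOREM 3.5** *Let $f$ be $\rho$-weakly convex and bounded below, and let $0<\epsilon<\|g_0\|\le L$. Suppose $f$ has index at most $\kappa$ on $\Omega$ on the scale $\bar\tau=\epsilon^2/(64\rho\kappa)$. Then the method finds an $\epsilon$-critical point, certified by (16), within*

$$C\kappa\Big(\frac{\rho D}{\epsilon^2}+\log\frac{\kappa L}\epsilon\Big)$$

*calls.*

*Proof* Let $J$ be the first index with $\tau_J\le2\bar\tau$. As $\tau_0>2\bar\tau$, we have $\tau_J>\bar\tau$. At the end of stage $J$, Lemma 3.2 gives $16\rho\tau_J\nu\le\epsilon^2$. In (17) the sum is at most $D/\bar\tau$, while $J+1$ and the logarithm are at most $C\log(\kappa L/\epsilon)$. □

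For (2), the theorem holds with the best of the bounds in Proposition 2.2, chosen separately at each point. The method thus benefits from the best eigenvalue gap without locating it. When all clusters are large, part (iii) still gives the order $\epsilon^{-4}$.

**THEOREM 3.6** *Let $f$ be $\rho$-weakly convex and of index at most $\kappa$ on $\Omega$. Suppose that $f^*=\inf f$ is finite and that, for some $\gamma>0$,*

$$f(y)-f^*\le\frac1{2\gamma}\operatorname{dist}(0,\partial f(y))^2 \tag{18}$$

*on $\Omega$. Put $\bar\kappa=\kappa(1+\rho/\gamma)$, and let $0<\epsilon\le L^2/\rho$. Then $f(z)-f^*\le\epsilon$ after at most*

$$C\bar\kappa\log\frac{\bar\kappa L^2}{\rho\epsilon}$$

*calls.*

*Proof* By (16), (18) and Lemma 3.2, stage $j$ ends with

$$f(z)-f^*\le(6+8\rho/\gamma)\tau_j\nu\le16\bar\kappa\tau_j. \tag{19}$$

Hence $D_{j+1}/\tau_{j+1}\le32\bar\kappa$. Also $D_0\le D\le\rho\tau_0/\gamma$ by (18).

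If $16\bar\kappa\tau_0\le\epsilon$, then $x_0$ is already accurate enough. Otherwise let $J$ be the first index with $16\bar\kappa\tau_J\le\epsilon$, so that $\tau_J>\epsilon/(32\bar\kappa)$. Since (4) with $\delta=0$ implies $\|g_0\|\le L$, we have $\tau_0\le L^2/(2\rho)$. The bound follows from (17). □

### 3.3 Convergence for $f=\lambda_1\circ\mathcal B$

For eigenvalue programs, only the structure at the limit matters. We use three facts about a locally Lipschitz, weakly convex, semialgebraic function $f$.

(F1) Near any $x^*$ there are $\theta\in[\frac12,1)$ and $a>0$ with $|f(y)-f(x^*)|^\theta\le a\operatorname{dist}(0,\partial f(y))$ [2].

(F2) Suppose $f$ has quadratic growth at $x^*$, that is, $f(y)\ge f(x^*)+a'\|y-x^*\|^2$ nearby, with $a'>0$. Then $\|y-x^*\|\le a\operatorname{dist}(0,\partial f(y))$ near $x^*$, for some $a$ [9].

(F3) For almost every $w\in\mathbb R^n$, the conclusion of (F2) holds at every critical point of $f(x)+w^\top x$ [10].

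By weak convexity, $f(y)-f(x^*)\le g^\top(y-x^*)+\frac\rho2\|y-x^*\|^2$ for $g\in\partial f(y)$. The conclusion of (F2) therefore implies (18) near $x^*$, with $f^*=f(x^*)$ and some $\gamma>0$.

**THEOREM 3.7** *Let $f=\lambda_1\circ\mathcal B$, let $\rho$ be as in Proposition 2.2, and suppose $\Omega$ is compact.*

*1) The serious iterates converge to a single critical point $x^*$. If (F1) holds at $x^*$ with $\theta>1/2$, then $f(z)-f(x^*)=O(N^{-1/(2\theta-1)})$ after $N$ calls.*

*2) Suppose (18) holds near $x^*$ with $f^*=f(x^*)$. Let $r$ be the multiplicity of $\lambda_1(\mathcal B(x^*))$, and $\Delta$ its distance to the next eigenvalue. Then the number $N(\epsilon)$ of calls needed to reach $f(z)-f(x^*)\le\epsilon$ satisfies*

$$\limsup_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)}\le C\Big(r^2+\frac{L_{x^*}^2}{\rho\Delta}\Big)\Big(1+\frac\rho\gamma\Big). \tag{20}$$

*3) The hypothesis of 2) holds if $f$ has quadratic growth at $x^*$. For almost every $w$, it holds at all critical points when $\mathcal B(x)$ is replaced by $\mathcal B(x)+(w^\top x)I$.*

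*Proof* 1) Take $L>\max_\Omega L_y$. The index is at most $n+3$ on $\Omega$, so every stage is finite. Let $z_j$ be the last serious iterate of stage $j$, and $f_\infty=\lim f(z_j)$. By (16),

$$f(z_j)-f(\hat z_j)=O(\tau_j),\qquad\operatorname{dist}(0,\partial f(\hat z_j))=O(\tau_j^{1/2}).$$

By compactness, (F1) holds with common constants near $\{y\in\Omega:f(y)=f_\infty\}$. The points $\hat z_j$ approach this set. Hence

$$D_{j+1}\le f(z_j)-f_\infty=O(\tau_j^{1/(2\theta)}). \tag{21}$$

By (15), a serious step decreases $f$ by at least $2\sqrt{\rho\tau}\,\|\bar x-z\|$. The path length in stage $j+1$ is therefore $O(\tau_j^{(1-\theta)/(2\theta)})$, which is summable. So the serious iterates converge to some $x^*$. It is critical by (16) and the closedness of the graph of $\partial f$.

Now (21) holds with any exponent valid at $x^*$. For $\theta>1/2$, (17) gives $N_J=O(\tau_J^{1/(2\theta)-1})$. Eliminating $\tau_J$ between this estimate and (21) gives the rate.

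2) All points $\hat z$ tend to $x^*$. By Proposition 2.2(i) and continuity, the index at these points is eventually at most

$$\kappa=\frac{r(r+1)}2+4+\frac{2L_{x^*}^2}{\rho\Delta}.$$

So (19) holds for large $j$. The second part of Proposition 3.4 gives $N_J\le C\bar\kappa J+O(1)$, and $J=\log_2(1/\epsilon)+O(1)$ stages suffice.

3) This follows from (F2) and (F3). □

### 3.4 Size of the tangent program

Program (T) need not be solved in $\mathbb R^{n+1}$. A change of origin adds an affine function to $\varphi$ and subtracts it from $q_z$. This shears the ellipsoids and leaves (T) otherwise unchanged, so we may take $z=0$.

Let the bundle contain $p$ cuts, and let $E$ be the span of their slopes. By (6), $\bar x\in E$ and $\bar\Sigma$ equals $(\tau/\rho)I$ on $E^\perp\times\{0\}$. After a QR factorization of the slopes, as in [21], (T) becomes a determinant maximization program of order at most $p+1$.

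When step 2 is left, $p<100\nu$. Under the hypothesis of Lemma 3.2, the bundle therefore has fewer than $200\kappa$ cuts at every serious step and every reduction. In between, it grows by at most one cut per call.

## 4 Constrained eigenvalue programs

For (3) we use the penalty function considered in [21],

$$f_p(x)=c^\top x+p\max\{\lambda_1(\mathcal B(x)),0\}=\lambda_1\big(\operatorname{diag}(p\mathcal B(x),0)+(c^\top x)I\big),\qquad p>0.$$

Here (F3) perturbs only the cost vector, so the structure of the BMI is preserved.

**THEOREM 4.1** *Apply the method to $f_p$ with modulus $p\rho$, where $\rho$ is as in Proposition 2.2. Suppose the initial level set is compact. Then the serious iterates converge to a critical point $x^*$ of $f_p$, and one of the following holds.*

*(i) The point $x^*$ is infeasible for (3).*

*(ii) The point $x^*$ is a KKT point of (3), and the multiplicity at $x^*$ is $r=1+\dim\ker\mathcal B(x^*)$.*

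*For fixed $\mathcal B$ and $p$, and almost every $c$, the linear rate (20), with the data of $f_p$, holds from every such starting point.*

*Proof* Convergence and the rate follow from Theorem 3.7. Criticality gives a matrix $\tilde Z\succeq0$ of trace one, supported on the leading eigenspace of $\operatorname{diag}(p\mathcal B(x^*),0)$. Its upper block $Z$ satisfies $c+\mathcal B'(x^*)^\star(pZ)=0$. If $x^*$ is feasible, this eigenspace is $\ker\mathcal B(x^*)\times\mathbb R$. Then $\mathcal B(x^*)Z=0$, and $pZ$ is a Lagrange multiplier. □

## 5 Worst-case examples

### 5.1 Optimality of Theorem 3.5

The construction combines a chain of hidden directions [3], a smoothed marker of progress along the chain [1], and the sign-guessing adversary of [18]. Each link of the chain stays hidden until $k$ signs have been found. All links use the same $k$ variables for their signs, which keeps the index of order $k$.

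**THEOREM 5.1** *Let $k\ge1$ be an integer, let $\rho,D,\epsilon>0$, and suppose $J=\lfloor\rho D/(162000\,\epsilon^2)\rfloor\ge2$. Consider a deterministic method making at most $k(J-1)$ calls in dimension $n=(k+1)(J+1)$. There is a maximum $f$ of $2k+1$ functions with $\rho$-Lipschitz gradients, with $f(0)-\inf f\le D$, and there are valid answers to the calls, for which the output is not $\epsilon$-critical.*

*Proof* By scaling arguments and values, we may assume $\rho=15$ and $\epsilon=1/60$. Then $D\ge3J$.

1) *The function.* Let $[s]$ be the projection of $s$ onto $[0,\pi/2]$, and put

$$\chi(s)=\sin^2[s],\qquad\psi(s)=\chi(s-2),\qquad\phi(s)=1/(1+e^s).$$

Then $0\le\chi'\le1$ and $\psi'=2\sqrt{\psi(1-\psi)}$. Where $\psi>0$, we have $\chi=1$ and $\chi'=0$. Also $-\phi'>1/25$ on $[-3,3]$.

For $\xi\in\mathbb R^J$, let $X_1,\dots,X_J$ be independent Bernoulli variables with means $\psi(\xi_j)$. Put $I=1+\max\{j:X_j=1\}$, where $\max\emptyset=0$, and put $\xi_{J+1}=0$. Define

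$$G(\xi)=\mathbb E\,\phi(\xi_I)\in(0,1),\qquad\pi_j=\mathbb P(I=j).$$

Given sign vectors $\varsigma_1,\dots,\varsigma_J\in\{\pm1\}^k$, define for $w\in\mathbb R^k$

$$R=\Big\|\sqrt k\,w-\sum_j\chi(\xi_j)\varsigma_j\Big\|_\infty,\qquad f_0(\xi,w)=\sum_j\Big(\tfrac12(\xi_j^-)^2-2\psi(\xi_j)\Big)+\max\{G(\xi),\,3R-1\}.$$

This is a maximum of $2k+1$ functions of class $C^1$. We have $f_0(0)=1/2$ and $f_0\ge-2J$.

The gradient of the separable sum is 4-Lipschitz, and those of the pieces of $3R-1$ are 6-Lipschitz. For $G$, write $G=\Psi^\top Y\Psi$, where

$$\Psi=\bigotimes_j\big(\cos[\xi_j-2],\ \sin[\xi_j-2]\big)$$

is a unit vector and $Y$ is diagonal with entries $\phi(\xi_I)$. Differentiate along a line with unit speed, away from finitely many points. Each factor of $\Psi$ is orthogonal to its derivative, which gives $\|\Psi'\|\le1$ and $\|\Psi''\|\le\sqrt3$. Also $\|Y\|,\|Y'\|,\|Y''\|\le1$. Hence

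$$|G''|\le2\sqrt3+2+4+1<11.$$

All pieces of $f_0$ therefore have 15-Lipschitz gradients.

2) *If $\xi_J\le2$, every $g\in\partial f_0(\xi,w)$ has $\|g\|>\epsilon$.* Suppose $\|g\|\le\epsilon$. Write $g$ as a convex combination of active gradients, and let $\omega$ be the total weight on the pieces of $3R-1$.

If $\omega>0$, then $R>0$, so at most one sign is active in each coordinate. The $w$-part of $g$ then has $\ell_1$-norm $3\sqrt k\,\omega$. Thus $3\omega\le\epsilon$.

Conditioning on $X_j$ shows that $\partial G/\partial\xi_j\le\psi'(\xi_j)+\pi_j\phi'(\xi_j)$. The $\xi_j$-component of $g$ therefore satisfies

$$-g_j\ge\xi_j^-+\psi'(\xi_j)+(1-\omega)\pi_j|\phi'(\xi_j)|-3\omega\chi'(\xi_j). \tag{22}$$

Since $\chi'\psi'=0$, it follows that $\sum\psi'(\xi_j)^2\le\epsilon^2$. Hence

$$\sum_j\min\{\psi(\xi_j),1-\psi(\xi_j)\}\le\epsilon^2/2.$$

So one outcome of $(X_1,\dots,X_J)$ has probability at least $1-\epsilon^2/2$, and $\pi_j\ge1-\epsilon^2/2$ for some $j$.

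As $\psi(\xi_J)=0$, we have $j\le J$. From $\pi_j\le1-\psi(\xi_j)$ we get $\xi_j<3$, and (22) gives $\xi_j\ge-\epsilon$. Using (22) once more,

$$-g_j\ge(1-\epsilon/3)(1-\epsilon^2/2)/25-\epsilon>\epsilon,$$

a contradiction.

3) *The adversary.* Let $f(x,w)=f_0(e_1^\top x,\dots,e_J^\top x,w)$, with orthonormal $e_j\in\mathbb R^{n-k}$. Divide the calls into $J-1$ rounds of $k$ calls each. At the start of round $j$, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $x$-parts of all earlier queries. Every query in round $j$ will then have $\xi_i=0$ for $i>j$. The vectors $\varsigma_1,\dots,\varsigma_{j-1}$ have been fixed in earlier rounds.

For a query in round $j$, put

$$a=\sqrt k\,w-\sum_{i<j}\chi(\xi_i)\varsigma_i.$$

Among the unfixed coordinates of $\varsigma_j$, select $l$ with $|a_l|$ largest. Fix that sign so that $|a_l-\chi(\xi_j)\varsigma_{jl}|=|a_l|+\chi(\xi_j)$. Whatever the remaining signs are, $R$ is attained at a fixed coordinate, and $R\ge\chi(\xi_j)$. The value of $f$ is thus determined.

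If $3R-1\ge G$, return the gradient of an active piece belonging to a fixed coordinate. It involves no $e_i$ with $i>j$, because $\chi'(0)=\psi'(0)=0$.

Otherwise $R<1$. Then $\chi(\xi_j)<1$, so $\psi(\xi_j)=0$ and $\pi_i=0$ for $i>j$. Return the gradient of the piece containing $G$, which again involves no $e_i$ with $i>j$.

After the last round, choose $e_J$ orthogonal to the earlier $e_j$, to all queries and to the output $z$. Choose $\varsigma_J$ arbitrarily. All answers are valid for the resulting $f$. If $z$ were $\epsilon$-critical, then $\hat z$ would have $\xi_J\le\epsilon/(2\rho)<2$ and a subgradient of norm at most $\epsilon$. This contradicts 2). □

These functions have index at most $2k+4$. On the initial level set $\|\xi^-\|^2\le4J+1$, so one may take $L/\epsilon\le C\sqrt{k+J}$. Theorems 3.5 and 5.1 therefore agree up to an absolute factor as soon as $J\ge\max\{2,\log k\}$.

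### 5.2 The square of the multiplicity

The preceding functions are maximum eigenvalues of diagonal operators which are smooth but not bilinear. Our second example is affine, and adapts Nemirovsky's argument for linear equations [17].

We allow each call to return the whole matrix $\mathcal B(x)$ and $s$ products $\mathcal B'(x)^\star Z$, with matrices $Z$ chosen by the method. One eigenvector corresponds to $s=1$. The tangent program of [21] with 25 eigenvectors corresponds to $s=325$.

**THEOREM 5.2** *Let $n=r(r+1)/2-1$, $s\ge1$ and $p=\lfloor n/(s+1)\rfloor\ge2$. For every deterministic method making fewer than $p$ such calls, there is an affine $\mathcal B:\mathbb R^n\to\mathbb S^r$ for which the output satisfies $f-\min f>r^{-3}$. Moreover, $L_y\le1$ everywhere, and (18) holds on $\{f\le f(0)\}$ with $\gamma=r^{-6}$.*

*Proof* Let $\mathcal S$ be an isometry from $\mathbb R^n$ onto the traceless matrices in $\mathbb S^r$. Given orthonormal families $u_1,\dots,u_p$ and $v_1,\dots,v_p$ in $\mathbb R^n$, put $u_{p+1}=0$ and

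$$H=\tfrac12\sum_{i=1}^p(u_i-u_{i+1})v_i^\top,\qquad h=\frac{u_1}{2\sqrt p},\qquad\mathcal B(x)=\mathcal S(Hx-h).$$

Then $\|H\|\le1$, and $p^{-1/2}\sum v_i$ solves $Hx=h$. For a traceless $X\in\mathbb S^r$,

$$\|X\|_F^2\le\sum_i(\lambda_1-\lambda_i)^2\le r^2\lambda_1^2.$$

Hence $\min f=0$ and $f(x)\ge\|Hx-h\|/r$.

The nonzero singular values of $H$ are at least $1/(2p)$, and $2p<r^2$. So $f\ge r^{-3}\operatorname{dist}(\cdot,\operatorname{argmin}f)$. By convexity, subgradients at non-optimal points have norm at least $r^{-3}$. Since $f(0)\le1/2$, this gives (18).

Fix $u_1$. At call $j$, choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the queries $x_1,\dots,x_j$. After the call, choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to all vectors $\mathcal S^\star Z$ submitted so far. The dimension suffices because $p(s+1)\le n$. The answers to call $j$ depend only on $u_1,\dots,u_j$ and $v_1,\dots,v_j$, so they remain valid.

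Finally choose $v_p$ orthogonal to the output $x$ as well. Then

$$\Big(\sum u_i\Big)^\top(Hx-h)=-\frac1{2\sqrt p}.$$

Thus $\|Hx-h\|\ge1/(2p)$, and $f(x)>r^{-3}$. □

On this class, Theorem 3.6 with $\rho=r^{-6}$ reaches accuracy $r^{-3}$ in $O(r^2\log r)$ calls. For any fixed cap, the method is therefore optimal on this class up to a factor of order $\log r$.

## 6 Conclusion

For weakly convex functions of index $\kappa$ on the initial level set, the deterministic complexity of finding an $\epsilon$-critical point is of order $\kappa\rho D/\epsilon^2$, up to an additive logarithmic term. The method which attains it converges linearly under a Łojasiewicz inequality with exponent $1/2$. For eigenvalue programs with compact level sets, this means that a single eigenvector per step preserves linear convergence at minima with quadratic growth. The cost per digit is governed by the square of the limiting multiplicity and by the conditioning.

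Some limitations remain. We have not shown that, for bilinear operators, the factor $r^2$ must multiply $\log(1/\epsilon)$ or $\epsilon^{-2}$. When $r^2$ is comparable to $n$, the bound in terms of $r$ is no better than the bound in terms of $n$. Finally, our tangent programs are larger than those of [21], and we have not tested the method numerically.
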